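# Learning a homophilic two-class network-based naive Bayes rule at a near-parametric rate on every network

Claude

*Autonomous unpublished manuscript*

**Abstract** The network-based naive Bayes (NNB) rule classifies a node from its predictors and the label counts of its neighbors. We ask how well it can be learned from one network when nothing is assumed about how the links and predictors arose. We consider two classes and assume that the rule, with constant coefficients, gives the conditional probability of each label given all the others. The labels then follow an Ising law. Earlier one-sample theory needs a norm of the interaction matrix to stay bounded, which fails for NNB weights when degrees grow. We show that homophily can replace this condition. Suppose that the link weight is nonnegative and bounded, and that the other coefficients are polynomially bounded in the network size $n$. Then, on every network with $1\le d\le n$ predictors, a leave-one-out classifier has excess error $O\{(d\log^5 n/n)^{1/2}\}$. This is optimal up to the logarithmic factor. With a negative link weight, consistent classification can be impossible. The classifier is not computationally efficient. For unweighted networks and a link weight also bounded away from zero, the usual convex pseudo-likelihood fit attains the corresponding in-sample rate.

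**Keywords** autologistic model, classification, homophily, naive Bayes, social network data

**MSC(2020)** 62H30, 62M40, 91D30

## 1 Introduction

Huang, Guan, Zhou and Wang [13] added a block model for links to the naive Bayes model. The resulting NNB rule is linear in a node's predictors and in the label counts of its neighbors. They proved that its error vanishes when the signal grows fast enough and the predictors are independent of the links given the labels. They left open how to remove this independence and how to weight the two sources of information. They also noted that collective classification, which models the labels given the network, lacked a clear theory.

A natural response is to keep the rule and discard the generative model. The network and predictors may then be arbitrary, and the weights are learned. This leads to the autologistic model [1], an Ising model of which only one sample is observed.

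One-sample estimation of Ising models has been studied under a bounded operator norm [2, 3] and under bounded row sums of the interaction matrix [4–6, 11, 16]. See [15] for Potts models, and [10] for weaker conditions when many samples are available. The closest results are [4, 5]. They give parametric rates for pseudo-likelihood, with constants exponential in the row sums. For recovering the interactions themselves, such a dependence is necessary [18]. Unbounded degrees are named as an open direction in [16].

The NNB rule lies outside this theory. Its weight per link is a log odds ratio of constant order, so its row sums grow like the degrees, which are of order $n^{1-\gamma}$ in [13].

We show that, under homophily, the conditional probabilities can nevertheless be learned almost as fast as in logistic regression with independent data. The result covers every family of ferromagnetic Ising models with bounded individual couplings. Its rate depends on the metric entropy of the family, and only logarithmically on the range of the local fields. No condition is placed on the graph, and phase transitions are allowed. To our knowledge, this is the first near-parametric one-sample guarantee of this generality.

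The reason is that a typical labeling cannot contain a densely connected group of undecided nodes with the same label. Flipping the whole group would increase the probability too much. We turn this observation into a way of revealing labels so that the hidden ones interact weakly, while every undecided node has a fair chance of staying hidden. This is an adaptive version of Besag's coding method [1] and of the conditioning trick in [4]. Those methods choose the hidden set without looking at the labels, and therefore lose a factor that grows with the degrees or row sums.

Section 2 gives the model, the classifier and the theorems. Section 3 treats two examples that show the limits of learning. Section 4 concludes, and the upper bounds are proved in the appendices.

## 2 Methodology

### 2.1 The conditional model

There are $n\ge3$ nodes, with labels $Y_i\in\{0,1\}$, predictors $X_i\in[0,1]^d$ and directed links $a_{ij}\in[0,1]$, where $a_{ii}=0$. All statements are conditional on the links and predictors. Write $\sigma(x)=1/(1+e^{-x})$ and $v=\sigma(1-\sigma)$.

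Let $\widetilde X_i$ consist of the constant 1, the vector $X_i$, and the in- and out-degrees of node $i$. For two classes, the rule (2.6) of [13] has log odds of the form

$$\beta^{\rm T}\widetilde X_i+w\sum_j(a_{ij}+a_{ji})Y_j. \tag{2.1}$$

In their model, $w=g(\pi_{00})+g(\pi_{11})-g(\pi_{01})-g(\pi_{10})$, where $g=\sigma^{-1}$ and the $\pi_{kl}$ are the link probabilities between classes. Their homophily assumption makes $w$ positive.

We assume that (2.1), with unknown constants $\beta$ and $w$, is the log odds of $Y_i$ given all other labels. This is the discriminative counterpart of NNB. It does not contain the generative model, whose intercept varies with the class sizes.

The conditional probabilities determine the joint law [1]. It is a special case of

$$\mu_H(y)\propto e^{H(y)},\qquad H(y)=\sum_i\eta_iy_i+\sum_{i<j}J_{ij}y_iy_j,\qquad y\in\{0,1\}^n, \tag{2.2}$$

where $J$ is symmetric with zero diagonal. Define the local field and the conditional probability by

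$$f_i^H(y)=\eta_i+\sum_jJ_{ij}y_j,\qquad p_i^H(y)=\sigma\{f_i^H(y)\}.$$

Neither depends on $y_i$. Fix $B\ge1$ and $M\ge n$, and let $\mathcal F$ be the set of all $H$ satisfying the following condition.

**(C1)** $0\le J_{ij}\le B$ for all $i,j$, and $|f_i^H(y)|\le M$ for all $i,y$.

The bound $B$ concerns a single link. The bound $M$ enters the results only through its logarithm. Throughout,

$$\ell=\log M,\qquad L=10B\ell,$$

and $C$ denotes an absolute constant that may change from line to line.

A *leave-one-out rule* $q$ assigns to each node a probability $q_i$ computed without $Y_i$. Each node thus plays in turn the role of the new node in [13]. With

$$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,$$

define

$$\mathrm{Risk}_H(q)=\frac1n\sum_i\mathrm E_H\,h^2\{p_i^H(Y),q_i\}.$$

Let $\mathrm{Excess}_H(q)$ be the average misclassification probability of $I(q_i>1/2)$ minus that of the Bayes rule $I(p_i^H>1/2)$. Since $|p-q|\le h(p,q)$,

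$$\mathrm{Excess}_H(q)\le2\,\mathrm{Risk}_H(q)^{1/2}. \tag{2.3}$$

### 2.2 Classification rule

Let $\mathcal H\subset\mathcal F$ be a list of $N$ candidate models. Write $|z|=\sum_jz_j$, and let $|z-y|$ be the Hamming distance.

First, each candidate may correct a few labels at a price. For real $\tau$, let $z_{H,\tau}(y)$ be the coordinatewise largest maximizer of

$$H(z)-(L-B)|z-y|+\tau|z|. \tag{2.4}$$

It exists because $H$ is supermodular [19], and it can be found by a minimum cut [12].

Second, the candidates receive tempered weights

$$W_H(y)=\frac{e^{F_H(y)/L}}{\sum_{H'\in\mathcal H}e^{F_{H'}(y)/L}},\qquad F_H(y)=\max_z\{\log\mu_H(z)-L|z-y|\}. \tag{2.5}$$

This is the exponential mechanism of [14]. Changing one label changes each weight by a factor of at most $e^2$, however many neighbors that node has.

Finally, let $Y^{(i)}$ be $Y$ with its $i$-th entry replaced by 0, and set

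$$\hat q_i=\sum_{H\in\mathcal H}W_H(Y^{(i)})\;p_i^H\{z_{H,0}(Y^{(i)})\}. \tag{2.6}$$

This is a leave-one-out rule. It is not efficient, since it sums over $\mathcal H$ and uses the normalizing constants in (2.2).

### 2.3 Theoretical properties

**Theorem 2.1.** *Let $H$ satisfy (C1), and suppose that $\max_y|H(y)-H^*(y)|\le1/n$ for some $H^*\in\mathcal H$. Then*

$$\mathrm{Risk}_H(\hat q)\le\frac{CB^2\ell^4\log(eN)}{n}.$$

The candidates may have unrelated graphs and arbitrary dependence on the predictors. The theorem therefore also covers several networks on the same nodes and nonlinear predictor effects. For (2.1), we use the following condition.

**(C2)** $0\le w\le B/2$ and $\|\beta\|_\infty\le\Gamma$, where $\Gamma\ge B$. At most $d_0$ of the $d$ coefficients of $X_i$ are nonzero.

**Corollary 2.2.** *Set $M=5n(d_0+1)\Gamma$. For every network and all predictors, there is a list $\mathcal H$ such that, uniformly over the models (2.1) satisfying (C2),*

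$$\mathrm{Risk}_H(\hat q)\le\frac{CB^2\ell^4(d_0+1)\{\ell+\log(d+1)\}}{n}.$$

*In particular, if $B$ is fixed, $\Gamma$ is polynomial in $n$ and $1\le d_0=d\le n$, then the excess error is $O\{(d\log^5n/n)^{1/2}\}$.*

The Bayes error need not vanish here, and the predictors may determine the links completely. The parameters need not be identifiable either.

The next result concerns ordinary autologistic regression, one of the competitors in [13]. It adds a lower bound on $w$, as holds for the NNB weights there.

**Theorem 2.3.** *Assume (C2) with $d_0=d$, and take $M$ as in Corollary 2.2. Suppose that $a_{ij}\in\{0,1\}$ and $w\ge\nu$ for some $\nu\in(0,1]$. Let $\hat H$ maximize the pseudo-likelihood $\prod_i\mu_{H'}(Y_i\mid Y_{-i})$ over the models $H'$ satisfying (C2). Then*

$$\frac1n\sum_i\mathrm E_H\,h^2\{p_i^H(Y),p_i^{\hat H}(Y)\}\le\frac{CB(d+1)\ell^3}{\nu n}.$$

Computing $\hat H$ is a logistic regression with box constraints. This bound is in-sample, because $\hat H$ uses $Y_i$.

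## 3 Two exact examples

### 3.1 The rate cannot be improved beyond logarithms

This is the standard two-point argument for independent data [8]. Let $1\le d\le n$ and take no links. Form $d$ disjoint groups of size $k=\lfloor n/d\rfloor$, and use their indicators as predictors. Give each group the coefficient $\pm k^{-1/2}$, with independent fair signs, and set the other coefficients to zero.

The two possible laws of a group have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. At a grouped node, any leave-one-out rule therefore disagrees with the Bayes rule with probability at least $1/4$. Each disagreement costs $\tanh\{1/(2\sqrt k)\}\ge0.46/\sqrt k$. At least half of the nodes are grouped. Thus, for every $q$, some choice of signs gives

$$\mathrm{Excess}_H(q)\ge\tfrac1{20}\sqrt{d/n}.$$

By (2.3), the risk is then at least $d/(1600n)$.

### 3.2 Homophily cannot be dropped

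Take the complete network, no predictors, and a known weight $w=-\omega/2<0$. Only the intercept is unknown.

We use the Gaussian (Hubbard–Stratonovich) representation. Draw $Y$ uniformly from $\{0,1\}^n$, and put $b=\omega|Y|+\sqrt\omega\,Z$, where $Z$ is an independent standard normal variable. Then

$$\mathrm P(Y=y\mid b)\propto\exp\Big\{(b-\omega/2)|y|-\omega\sum_{i<j}y_iy_j\Big\},$$

which is model (2.1) with intercept $b-\omega/2$.

Since $Y$ is uniform, every leave-one-out rule has error $1/2$ on average over $b$. The Bayes rule knows $b$, so it observes $\sqrt\omega\,Y_i+Z$ and has error $\Phi(-\sqrt\omega/2)$, where $\Phi$ is the normal distribution function. Discard the event $|b-\omega/2|>(\omega+\sqrt\omega)n$, which implies $|Z|>n$. It follows that, for every $q$, some intercept of size at most $(\omega+\sqrt\omega)n$ gives

$$\mathrm{Excess}_H(q)\ge\tfrac12-\Phi(-\sqrt\omega/2)-2e^{-n^2/2}.$$

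Hence Corollary 2.2 fails for every fixed negative $w$, even with a single unknown parameter.

## 4 Concluding remarks

For two classes with homophilic, bounded link weights, the worst-case cost of network dependence is at most a logarithmic factor in the number of nodes needed to learn the NNB rule. For a negative link weight, no number of nodes suffices on the complete network.

Four questions remain. First, we do not know a polynomial-time leave-one-out rule with the rate of Corollary 2.2. Second, our proof uses the ordering of $\{0,1\}$, and we have not extended it to more classes. Third, we assume that all labels but one are observed. Fourth, the powers of the logarithms are probably not optimal.

## References

1. Besag J. Spatial interaction and the statistical analysis of lattice systems. J R Stat Soc Ser B, 1974, 36: 192–236
2. Bhattacharya B B, Mukherjee S. Inference in Ising models. Bernoulli, 2018, 24: 493–525
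3. Chatterjee S. Estimation in spin glasses: A first step. Ann Statist, 2007, 35: 1931–1946
4. Dagan Y, Daskalakis C, Dikkala N, Kandiros A V. Learning Ising models from one or multiple samples. In: STOC, 2021. arXiv:2004.09370
5. Dagan Y, Daskalakis C, Dikkala N, Goel S, Kandiros A V. Statistical estimation from dependent data. arXiv:2107.09773, 2021
6. Daskalakis C, Dikkala N, Panageas I. Regression from dependent observations. In: STOC, 2019. arXiv:1905.03353
7. de la Peña V H, Giné E. Decoupling: From Dependence to Independence. New York: Springer, 1999
8. Devroye L, Györfi L, Lugosi G. A Probabilistic Theory of Pattern Recognition. New York: Springer, 1996
9. Edwards R G, Sokal A D. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. Phys Rev D, 1988, 38: 2009–2012
10. Gaitonde J, Mossel E. A unified approach to learning Ising models: Beyond independence and bounded width. arXiv:2311.09197, 2023
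11. Ghosal P, Mukherjee S. Joint estimation of parameters in Ising model. Ann Statist, 2020, 48: 785–810
12. Greig D M, Porteous B T, Seheult A H. Exact maximum a posteriori estimation for binary images. J R Stat Soc Ser B, 1989, 51: 271–279
13. Huang D Y, Guan G Y, Zhou J, Wang H S. Network-based naive Bayes model for social network. Sci China Math, 2018, 61: 627–640
14. McSherry F, Talwar K. Mechanism design via differential privacy. In: FOCS, 2007, 94–103
15. Mukherjee S, Mukherjee S, Karmakar S. Joint estimation in Potts model. arXiv:2604.04638, 2026
16. Mukherjee S, Niu Z, Halder S, Bhattacharya B B, Michailidis G. High dimensional logistic regression under network dependence. arXiv:2110.03200, 2021
17. Müller M, Wyart M. Marginal stability in structural, spin, and electron glasses. Annu Rev Condens Matter Phys, 2015, 6: 177–200
18. Santhanam N P, Wainwright M J. Information-theoretic limits of selecting binary graphical models in high dimensions. IEEE Trans Inform Theory, 2012, 58: 4117–4134
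19. Topkis D M. Minimizing a submodular function on a lattice. Oper Res, 1978, 26: 305–321

## Appendix A A weakly interacting hidden set

In Appendices A and B, a model may live on any set of at most $n$ nodes, with $L$ and $\ell$ unchanged. Condition (C1) is preserved by convex combinations and by conditioning on some labels. Write

$$J(i,U)=\sum_{j\in U}J_{ij},\qquad J(U)=\sum_{i<j;\ i,j\in U}J_{ij},$$

and let $y^U$ be $y$ with the labels in $U$ flipped.

Call $y$ *stable for $H$* if

$$H(y^U)-H(y)\le L|U|\quad\text{for every }U.$$

Stability is also preserved by convex combinations of models and by conditioning. Its use below is reminiscent of marginal stability arguments for glasses [17]. Since $\mathrm E_H\{\mu_H(Y^U)/\mu_H(Y)\}=1$, Markov's inequality gives

$$\mathrm P_H(Y\text{ is not stable})\le(1+e^{-L})^n-1\le2n^{-9}. \tag{A.1}$$

**Lemma A.1.** *Let $H\in\mathcal F$ and $0<\delta\le1$. Put $m=\lceil48L\ell/\delta\rceil+1$ and $\kappa=1/(16m)$. There is a set $S=S(y,\xi)$, where $\xi$ is randomness independent of the labels, with the following properties.*

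1. *For every $\xi$ and every set $A$, whether $S=A$ depends only on the labels outside $A$.*
2. *$J(i,S)\le\delta$ for every $i\in S$.*
3. *$\mathrm P(i\in S\mid y)\le\kappa$ for all $i,y$. If $y$ is stable and $|f_i^H(y)|\le L$, then $\mathrm P(i\in S\mid y)\ge\kappa(1-16n^{-9})$.*

By the first property, the conditional law of the labels in $S$, given $\xi$, $S$ and the other labels, is the usual conditional Ising law on $S$.

*Proof.* **Step 1. Construction.** Let $T$ contain each node independently with probability $1/16$. Start with $R=T$, and reveal the labels outside $R$. Let $f_i^-$ and $f_i^+$ be the local fields obtained by setting all labels in the current $R$ to 0 and to 1, respectively. Then $f_i^-\le f_i^H(y)\le f_i^+$.

For $k=1,\dots,m$, perform the following round, breaking ties by a fixed rule.

- While some $i\in R$ has $f_i^+<-L$ or $f_i^->L$, remove it from $R$ and reveal its label. Call this pruning.
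- Let $S_k$ be a largest subset of $R$ such that $J(i,S_k)\le\delta$ for all $i\in S_k$. Remove $S_k$ from $R$ and reveal its labels.

Take $S=S_k$ for an independent uniform index $k$. The set $S_k$ is determined before any of its labels is read, which proves property 1. Property 2 holds by construction. The $S_k$ are disjoint subsets of $T$, which proves the upper bound in property 3.

A node with $|f_i^H(y)|\le L$ is never pruned. It remains to show that, for stable $y$, the set $R$ is empty after $m$ rounds with probability at least $1-n^{-9}$.

**Step 2. An ordering of each class.** Put $b_i=(2y_i-1)f_i^H(y)$. If all nodes in $U$ have the same label, then

$$H(y^U)-H(y)=J(U)-\sum_{i\in U}b_i.$$

Stability gives $J(U)\le\sum_{i\in U}(b_i+L)$. Hence every nonempty such $U$ contains a node with $J(i,U)\le2(b_i+L)$. Removing such nodes successively orders each class so that the total coupling of $i$ to later nodes of its class is at most $2(b_i+L)$.

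Let $\zeta_i$ be the part of this total that goes to nodes of $T$. It is a sum of independent variables in $[0,B]$, and $\mathrm E\zeta_i\le(b_i+L)/8$. Since $\mathrm Ee^{\zeta_i/B}\le e^{2\mathrm E\zeta_i/B}$, with probability at least $1-ne^{-L/B}\ge1-n^{-9}$ we have

$$\zeta_i\le(b_i+L)/4+L\quad\text{for all }i. \tag{A.2}$$

Assume (A.2) from now on.

**Step 3. Each round makes progress.** Consider a nonempty $R$ just after pruning. Let $R'$ be the larger of its two label classes.

If $R'$ consists of zeros, then $f_i^+=-b_i+J(i,R')\ge-L$ for $i\in R'$. If it consists of ones, then $f_i^-=b_i-J(i,R')\le L$. In both cases $b_i\le L+J(i,R')$. By (A.2),

$$J(R')\le\sum_{i\in R'}\zeta_i\le\tfrac14\{2L|R'|+2J(R')\}+L|R'|,$$

so $J(R')\le3L|R'|$.

Select each node of $R'$ independently with probability $\epsilon=\delta/(12L)$. Discard the selected nodes whose coupling to the selected set exceeds $\delta$. By Markov's inequality, the expected number discarded is at most $2\epsilon^2J(R')/\delta\le\epsilon|R'|/2$. Therefore

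$$|S_k|\ge\epsilon|R'|/2\ge\delta|R|/(48L).$$

After $m$ rounds, $|R|\le n\exp\{-m\delta/(48L)\}<1$. □

## Appendix B Separation of two homophilic models

For $p=\sigma(f)$ and $q=\sigma(f+u)$, direct calculation gives

$$h^2(p,q)=|p-q|\Big\{\tanh\Big|\tfrac14\log\frac pq\Big|+\tanh\Big|\tfrac14\log\frac{1-p}{1-q}\Big|\Big\}.$$

The absolute values of the two logarithms sum to $|u|$. Consequently,

$$h^2(p,q)\le|p-q|\min(2,|u|/4)\le u^2/16. \tag{B.1}$$

We also use $v(x')\ge e^{-|x-x'|}v(x)$ and the Huber function

$$\phi(u)=\max_{|x|\le1}(xu-x^2).$$

It is even and convex, equals $u^2/4$ on $[-2,2]$, and is at most $|u|$. Convexity and $\phi(3u)\le9\phi(u)$ give

$$\phi(u_1+u_2+u_3)\le3\{\phi(u_1)+\phi(u_2)+\phi(u_3)\}. \tag{B.2}$$

**Lemma B.1.** *Let $H\in\mathcal F$, $\mu=\mu_H$ and $f_i=f_i^H$. Let $\Delta$ be a multilinear polynomial of degree at most two, and put $u_i=\partial\Delta/\partial y_i$. Let $\mu_\pm$ be the probability laws proportional to $\mu e^{\pm\Delta}$. With $\kappa$ from Lemma A.1 for $\delta=1$,*

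$$\sum_{y\ \mathrm{stable\ for}\ H}\sqrt{\mu_+(y)\mu_-(y)}\,\exp\Big[\frac{\kappa}{400}\sum_{i:\,|f_i(y)|\le L}v\{f_i(y)\}\,\phi\{u_i(y)\}\Big]\le1.$$

*Proof.* **Step 1. An inequality for partial observations.** Let $Y\sim\mu$, and let $Z$ be any randomized observation of $Y$. Define

$$G(Z)=\tfrac12\log\mathrm E(e^{\Delta}\mid Z)+\tfrac12\log\mathrm E(e^{-\Delta}\mid Z)\ge0.$$

By the Cauchy–Schwarz inequality, $\mathrm Ee^{G(Z)}\le(\mathrm Ee^\Delta\,\mathrm Ee^{-\Delta})^{1/2}$. Also $\sqrt{\mu_+\mu_-}=\mu/(\mathrm Ee^\Delta\,\mathrm Ee^{-\Delta})^{1/2}$. Jensen's inequality now gives

$$\sum_y\sqrt{\mu_+(y)\mu_-(y)}\,\exp[\mathrm E\{G(Z)\mid Y=y\}]\le1. \tag{B.3}$$

We construct $Z$ in three stages.

**Step 2. Making the hidden labels independent.** First reveal $\xi$, the set $S$ of Lemma A.1 with $\delta=1$, and the labels outside $S$.

Next use a one-sided version of the Edwards–Sokal coupling [9]. Independently mark each pair $\{i,j\}\subset S$ with probability $1-e^{-J_{ij}y_iy_j}$, and reveal the marks. The endpoints of marked pairs have label 1. Let $R$ be the set of nodes in $S$ that belong to no marked pair.

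For an unmarked pair, the likelihood factor $e^{-J_{ij}y_iy_j}$ cancels its interaction in $\mu$. Hence, given everything revealed so far, the labels in $R$ are independent, with means

$$\lambda_i=\sigma\Big(\eta_i+\sum_{j\notin S}J_{ij}y_j\Big).$$

Because $J(i,S)\le1$, we have

$$\lambda_i(1-\lambda_i)\ge e^{-1}v\{f_i(y)\}\quad(i\in R),\qquad \mathrm P(i\in R\mid y)\ge e^{-1}\mathrm P(i\in S\mid y). \tag{B.4}$$

Finally, choose $V\subset R$. With probability $1/2$ it is empty, and otherwise it is a uniformly random subset. Reveal $V$ and its labels. This completes $Z$.

**Step 3. A lower bound on $G$.** Let $x^V$ be the vector obtained from $y$ by replacing $y_j$ with $\lambda_j$ for $j\in R\setminus V$. Take a vector $t$ supported on $R\setminus V$, with $|t_i|\le\lambda_i(1-\lambda_i)$.

Apply the Gibbs variational inequality to the product laws with means $x^V\pm t$, and bound their Kullback–Leibler divergences by chi-square divergences coordinatewise. This gives

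$$\log\mathrm E(e^{\pm\Delta}\mid Z)\ge\pm\Delta(x^V\pm t)-\sum_{i\in R\setminus V}\frac{t_i^2}{\lambda_i(1-\lambda_i)}.$$

Since $\Delta$ is quadratic, $\Delta(x^V+t)-\Delta(x^V-t)=2\sum_it_iu_i(x^V)$. Add the two inequalities and optimize over $t$ to obtain

$$G(Z)\ge\sum_{i\in R\setminus V}\lambda_i(1-\lambda_i)\,\phi\{u_i(x^V)\}. \tag{B.5}$$

**Step 4. Returning to the true labels.** We use a random splitting, as in decoupling arguments [7]. Fix $i\in R$. For $V\subset R\setminus\{i\}$, put $V'=R\setminus(V\cup\{i\})$. The function $u_i$ is affine and does not involve coordinate $i$, so

$$u_i(y)=u_i(x^V)+u_i(x^{V'})-u_i(x^\emptyset).$$

If $V$ is a uniform subset of $R\setminus\{i\}$, so is $V'$. Averaging over the choice of $V$ in Step 2 and using (B.2), we get

$$\mathrm E_V\big[I(i\notin V)\,\phi\{u_i(x^V)\}\big]\ge\tfrac1{24}\phi\{u_i(y)\}.$$

For stable $y$ and $|f_i(y)|\le L$, Lemma A.1 gives $\mathrm P(i\in S\mid y)\ge\kappa/2$. Combine this with (B.3)–(B.5), and note that $48e^2<400$. □

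The next result is the key step. Two homophilic models can rarely both give high probability to a stable labeling while disagreeing about its conditional probabilities.

**Proposition B.2.** *There is a number $Q$ with $1\le Q\le CB\ell^3$ such that, for all $H_0,H_1\in\mathcal F$,*

$$\sum_{y\ \mathrm{stable\ for\ both}}\min\{\mu_{H_0}(y),\mu_{H_1}(y)\}\,\exp\Big[\frac1Q\sum_ih^2\{p_i^{H_0}(y),p_i^{H_1}(y)\}\Big]\le e.$$

*Proof.* For $0<s<1$, put $H_s=(1-s)H_0+sH_1$ and $t=\min(s,1-s)$. Let $f_i=f_i^{H_0}$ and $u_i=f_i^{H_1}-f_i^{H_0}$, so that $|u_i|\le2M$.

Apply Lemma B.1 to $H_s$ with $\Delta=t(H_1-H_0)$. Then $\mu_\pm=\mu_{H_{s\pm t}}$. The function $s\mapsto\log\mu_{H_s}(y)$ is concave, so both laws are at least $\min(\mu_{H_0},\mu_{H_1})$. Including the nodes with $|f_i+su_i|>L$ increases the exponent by at most $nMe^{-L}\le1$. Thus

$$\sum_{y\ \mathrm{stable\ for\ both}}\min(\mu_{H_0},\mu_{H_1})\exp\Big\{\frac\kappa{400}\sum_iv(f_i+su_i)\,\phi(tu_i)\Big\}\le e. \tag{B.6}$$

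We claim that, for real $f$ and $|u|\le2M$,

$$\int_{t\ge1/(8M)}v(f+su)\,\phi(tu)\,\frac{ds}t\ge\frac1{96}h^2\{\sigma(f),\sigma(f+u)\}. \tag{B.7}$$

Put $a=1/\{4\max(1,|u|)\}\ge1/(8M)$. For $s\in[a,1-a]$, convexity gives

$$\phi(tu)/t\ge\phi(au)/a=|u|\min(|u|,1)/16.$$

Shifting $s$ by $a$ changes $v(f+su)$ by a factor of at most $e^{1/4}$. Comparing each end interval of length $a$ with its neighbor therefore gives

$$|u|\int_a^{1-a}v(f+su)\,ds\ge\frac{|u|}3\int_0^1v(f+su)\,ds=\frac13|\sigma(f+u)-\sigma(f)|.$$

Together with (B.1), this proves (B.7).

The measure $ds/t$ in (B.7) has total mass $2\log(4M)\le5\ell$. Average (B.6) over its normalization and apply Jensen's inequality. The result follows with $Q=400\cdot96\cdot5\ell/\kappa$, because $1/\kappa\le CL\ell$. □

## Appendix C Proofs of Theorem 2.1 and Corollary 2.2

We first assume that the true model is $H^*\in\mathcal H$. Write $\mu^*=\mu_{H^*}$ and $p_i^*=p_i^{H^*}(y)$. For a candidate $H$ and a labeling $z$, put

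$$D(H,z)=\sum_ih^2\{p_i^*,p_i^H(z)\}.$$

**Step 1. Removing the dependence on the target node.** We use the following fact [19]. If $\Psi$ is supermodular, then the largest maximizer of $\Psi(z)+\sum_jt_jz_j$ is nondecreasing in $t$.

Fix $H$, and let $z^\pm=z_{H,\pm B}(y)$ and $z^i=z_{H,0}(y^{(i)})$. In each of these three maximizations, fix coordinate $i$ at its optimal value. The remaining problems differ only in their linear coefficients. Changing coordinate $i$ changes the coefficient at $j$ by at most $J_{ij}\le B$. Hence

$$z_j^-\le z_j^i\le z_j^+\qquad(j\ne i).$$

It follows that $p_i^H(z^i)$ lies between $p_i^H(z^-)$ and $p_i^H(z^+)$.

The function $h^2(p,\cdot)$ is convex, and $W_H(y^{(i)})\le e^2W_H(y)$. Therefore

$$\sum_ih^2(p_i^*,\hat q_i)\le e^2\sum_{H\in\mathcal H}W_H(y)\{D(H,z^-)+D(H,z^+)\}. \tag{C.1}$$

Optimality in (2.4) shows that $z^\pm$ are stable for $H$. Up to an additive constant, the objective (2.4) with $\tau=\pm B$ lies between $H(z)-L|z-y|$ and $H(z)-(L-2B)|z-y|$. Thus

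$$\log\mu_H(z^\pm)-(L-2B)|z^\pm-y|\ge F_H(y). \tag{C.2}$$

**Step 2. A bound for all corrected labelings.** Fix $H\in\mathcal H$ and a set $U$. Let $\mathcal E_{H,U}$ be the event that $y$ is stable for $H^*$ and $y^U$ is stable for $H$.

For each value of $y_U$, apply Proposition B.2 on the complement of $U$. The two models are $\mu^*$ conditioned on $y_U$ and $\mu_H$ conditioned on the flipped values. Their probabilities at $y_{U^c}$ are at least $\mu^*(y)$ and $\mu_H(y^U)$, respectively. The nodes in $U$ contribute at most $2|U|$ to $D(H,y^U)$. Summing over $y_U$ gives

$$\sum_{y\in\mathcal E_{H,U}}\min\{\mu^*(y),\mu_H(y^U)\}\,e^{D(H,y^U)/Q}\le e\,(2e^2)^{|U|}. \tag{C.3}$$

Put $r_{H,U}=\log\{\mu^*(y)/\mu_H(y^U)\}$ and $\lambda=\log(2e^2n)$. Define

$$A_1=1+\sum_{H,U}I(\mathcal E_{H,U})\exp\{D(H,y^U)/Q-(r_{H,U})_+-\lambda|U|\},$$

$$A_2=1+\sum_{H,U}\exp\{-r_{H,U}-\lambda|U|\}.$$

By (C.3), $\mathrm EA_1\le1+e^2N$. Since $\mathrm Ee^{-r_{H,U}}=1$, also $\mathrm EA_2\le1+eN$.

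On $\mathcal E_{H,U}$, the identity $r_+=r+(-r)_+$ yields

$$D(H,y^U)/Q\le\log A_1+\log A_2+r_{H,U}+2\lambda|U|. \tag{C.4}$$

**Step 3. Averaging over the candidates.** Let $y$ be stable for $H^*$. We have $L-2B\ge8\ell\ge2\lambda$. Applying (C.4) with $y^U=z^\pm$, and then (C.2), gives

$$D(H,z^\pm)\le Q\{\log A_1+\log A_2+\log\mu^*(y)-F_H(y)\}.$$

The weights in (2.5) have entropy at most $\log N$, so

$$\sum_HW_H(y)F_H(y)\ge\max_HF_H(y)-L\log N\ge\log\mu^*(y)-L\log N.$$

Substituting in (C.1), we obtain

$$\sum_ih^2(p_i^*,\hat q_i)\le2e^2Q\{\log A_1+\log A_2+L\log N\}.$$

For unstable $y$ the left side is at most $2n$, and (A.1) bounds the probability of this case. Taking expectations and using Jensen's inequality gives

$$n\,\mathrm{Risk}_{H^*}(\hat q)\le CQL\log(eN)\le CB^2\ell^4\log(eN).$$

**Step 4. Approximation.** Suppose that $\max_y|H-H^*|\le1/n$. Then $\mu_H\le e^{2/n}\mu^*$, and the local fields differ by at most $2/n$. By (B.1) and the triangle inequality for $h$,

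$$\mathrm{Risk}_H(\hat q)\le e^{2/n}\{2\,\mathrm{Risk}_{H^*}(\hat q)+n^{-2}\}.$$

This proves Theorem 2.1. □

*Proof of Corollary 2.2.* Under (C2), the couplings $J_{ij}=w(a_{ij}+a_{ji})$ lie in $[0,B]$. The local fields are at most $\Gamma(1+d_0+3n)\le M$ in absolute value. Hence (C1) holds.

Round each coefficient toward zero to a multiple of $1/(n^2M)$. This preserves (C2) and changes $H(y)$ by at most $1/n$ for every $y$. The rounded models form a list with

$$N\le(d+1)^{d_0}M^{4(d_0+4)}.$$

Apply Theorem 2.1 and (2.3). □

## Appendix D Proof of Theorem 2.3

Apply Lemma A.1 to the true model $H$ with $\delta=\nu/2$. Every link has coupling at least $\nu$, so $S$ contains no link.

Fix a model $H'$ in the list of Corollary 2.2. Write

$$x_i=-\log\mu_H(y_i\mid y_{-i}),\qquad x_i'=-\log\mu_{H'}(y_i\mid y_{-i}),$$

and put

$$h_i^2=h^2\{p_i^H(y),p_i^{H'}(y)\},\qquad \psi_i=h_i^2/4-(x_i'-x_i)/2.$$

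Given $\xi$, $S$ and the labels outside $S$, the labels in $S$ are independent. Moreover, both models' conditional probabilities on $S$ are then fixed. The conditional mean of $e^{-(x_i'-x_i)/2}$ is $1-h_i^2/2$, so $\mathrm E\exp(\sum_{i\in S}\psi_i)\le1$. With $\kappa_i(y)=\mathrm P(i\in S\mid y)$, Jensen's inequality gives

$$\mathrm E\exp\Big\{\sum_i\kappa_i(Y)\psi_i\Big\}\le1. \tag{D.1}$$

By (B.1), $h_i^2\le2|p_i^H-p_i^{H'}|\le2(x_i+x_i')$, and hence $\psi_i\le x_i$. Let $y$ be stable for $H$.

- If $|f_i^H(y)|>L$, stability forces $y_i$ to agree with the sign of the field. Then $x_i\le e^{-L}$.
- Otherwise $x_i\le2L$, and $\kappa-\kappa_i\le16\kappa n^{-9}$ by Lemma A.1.

In both cases $\kappa_i\le\kappa$. Since $\kappa L\le1/768$, we conclude that $\sum_i(\kappa-\kappa_i)\psi_i\le1$. Summing (D.1) over the $N$ models and applying Jensen's inequality gives

$$\mathrm E\Big[I(Y\text{ stable})\max_{H'}\Big(\sum_i\psi_i\Big)_+\Big]\le\kappa^{-1}\log(1+eN). \tag{D.2}$$

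Now let $H'$ be the rounded version of $\hat H$. Their local fields differ by at most $2/n$. The logistic loss is 1-Lipschitz in the field, so optimality of $\hat H$ gives $\sum_i(x_i'-x_i)\le2$. Thus

$$\sum_ih_i^2\le4\sum_i\psi_i+4.$$

Use (D.2) for stable $Y$, (A.1) for unstable $Y$, and (B.1) to pass from $H'$ to $\hat H$. This yields

$$\sum_i\mathrm E_H\,h^2\{p_i^H(Y),p_i^{\hat H}(Y)\}\le C\kappa^{-1}\log(eN).$$

Finally, $\kappa^{-1}\le CB\ell^2/\nu$ and $\log(eN)\le C(d+1)\ell$. □
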